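\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\setcitestyle{aysep={}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\app}{\operatorname{app}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\title{Doubly Robust Conformal Calibration\\ for Experimental Attrition That Is Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust conformal inference yields prediction sets for participants who leave an experiment, provided that their outcomes are missing at random. This paper shows that the guarantee survives when the odds of leaving are an arbitrary function of the covariates plus an unknown function of the missing outcome. In this model the outcome distribution of the dropouts is not identified. Even so, one procedure with no sensitivity parameter attains the nominal coverage from both sides, up to a root-$n$ term and products of nuisance errors. With uniformly consistent nuisance estimates, its sets are asymptotically the smallest calibrated ones, and no informative procedure has a better error rate. The odds scale matters: with a logit or probit link, calibrated sets are uninformative. The results also give prediction intervals for the individual treatment effects of dropouts.
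\end{abstract}

\noindent\textbf{Keywords}: conformal inference, nonignorable attrition, double robustness, partial identification

\section{Introduction}

Randomization protects an experiment from selection into treatment, but not from selection out of the sample. Participants may leave for reasons recorded at baseline. They may also leave because of the outcome that the researcher wants to measure \citep{hausman1979}. Methods that assume outcomes are missing at random (MAR) allow only the first kind of reason.

Conformal inference has recently been applied to this problem. Building on \citet{lei2021}, \citet{yang2024} and \citet{gao2025}, \citet{song2026} calibrates a threshold $\hat\eta$ for a nonconformity score $V$ in the attrition group, $R=0$. The main result, Theorem B.1 there, states that under MAR and overlap, with probability $1-\delta$ over $n$ calibration units,
\begin{equation}\label{eq:song}
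\P(V<\hat\eta\mid R=0)\ge 1-\gamma-\frac{C}{\P(R=0)}\left\{\sqrt{\frac{1+\log(1/\delta)}{n}}+\|\hat\pi_R-\pi_R\|_2\,\sup_\eta\|\hat m-m\|_2\right\}.
\end{equation}
Here $\pi_R$ is the odds of response, $m$ is the conditional distribution function of the score, and $C$ depends on bounds for the nuisance functions. Removing MAR is the first open problem that \citet{song2026} lists.

In this paper, I extend \eqref{eq:song} to attrition that is missing not at random (MNAR). The odds of dropping out may have the form $a+b$, where $a$ is any function of the covariates and the treatment, and $b$ is an unknown function of the missing outcome. For example, $b$ may be any Lipschitz function of the outcome in each arm. The data cannot reveal $b$, and the analyst need not bound it. The extension is possible because the coverage of a well-chosen set can be identified when the distribution it must cover is not.

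There are three contributions. The first is to characterize the sets whose coverage is nominal under every mechanism that fits the data (Lemma \ref{lem:id}), and to show that additivity on the odds scale is what allows such sets to be informative (Theorem \ref{thm:link}). The second, and the main one, is a procedure whose coverage error is bounded \emph{in absolute value} by a quantity of order
\[
(1+\|b\|)\sqrt{\log(1/\delta)/n}+\epsilon_\omega\epsilon_F+\|b\|\,\epsilon_F^2
\]
(Theorem \ref{thm:main}). The terms $\epsilon_\omega$ and $\epsilon_F$ are the errors of the two models one would fit under MAR: attrition given covariates, and outcomes among responders. The MAR case recovers \eqref{eq:song}. The third contribution is optimality, both of the size of the sets (Theorem \ref{thm:size}) and of each term in the rate (Theorem \ref{thm:lower}).

Corollary \ref{cor:ite} carries the result over to the individual treatment effect (ITE). It also repairs the step from \eqref{eq:song} to ITE coverage, which can fail in its original form even under MAR.

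Section 2 reviews earlier approaches and Section 3 sets up the problem. Section 4 treats identification. Section 5 gives the procedure and its guarantees. Section 6 works through two examples, and Section 7 concludes. Proofs are in the Appendix.

\section{Current Approaches to Prediction with Nonignorable Attrition}

A first group of methods identifies the target distribution and reweights toward it. Under MAR this is weighted conformal inference \citep{tibshirani2019,lei2021} and its doubly robust refinements \citep{qiu2023,yang2024,gao2025}. When selection depends on a discrete outcome alone, one can reweight the labels or calibrate within each label \citep{podkopaev2021}. Each of these methods needs the analyst to know which kind of selection operates.

A second group specifies or bounds the departure from MAR. \citet{yang2024} allow a known selection function, \citet{jin2023} a known bound on hidden selection, and \citet{lyu2026} a specified location shift between responders and dropouts. \citet{lee2026} use an instrumental variable and estimate a bound on the coverage functional in a doubly robust way.

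A third group calibrates against a whole class of weights \citep{gibbs2025}. The closest such work is \citet{bairaktari2025}, whose weights may depend on both covariates and outcome. Their class is finite-dimensional and the error grows with its dimension, so it cannot hold the unrestricted function $a$ that MAR already permits.

The model used here is an odds-scale version of the additive nonignorable model of \citet{hirano2001}, who identify their model with a refreshment sample. No such sample is used below. To my knowledge, no earlier result gives two-sided, doubly robust coverage for the missing units in a model that contains nonparametric MAR and leaves their outcome distribution unidentified.

\section{Problem Setup and Notation}

Units are i.i.d.\ copies of $(X,D,Y(1),Y(0),R)$, with covariates $X$, binary treatment $D$ and response indicator $R$. Write $Y=Y(D)\in\Ys\subseteq\mathbb R$ and $W=(X,D)$. The analyst observes $O=(W,R,RY)$. Let $\rho=\P(R=0)\in(0,1)$, and fix a level $\gamma\in(0,1/2]$.

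\begin{assumption}[Randomization]\label{a:rand}
$(Y(1),Y(0))\ind D\mid X$, and $e_D(X)=\P(D=1\mid X)$ is known and lies in $[c,1-c]$ for some $c>0$.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
$\P(R=1\mid W,Y)>0$ almost surely.
\end{assumption}

Assumption \ref{a:rand} is needed only for treatment effects. Let $F_w$ be the law of $Y$ given $W=w$ and $R=1$. For functions $h(w,y)$ write $Fh(w)=\int h(w,y)F_w(dy)$. For functions $h(w)$ write $\nu(h)=\E[Rh(W)]$ and $\|h\|_\nu^2=\nu(h^2)$. The attrition odds
\[
\omega(w,y)=\frac{\P(R=0\mid W=w,Y=y)}{\P(R=1\mid W=w,Y=y)}
\]
satisfy, for every bounded $h$,
\begin{equation}\label{eq:odds}
\E[(1-R)h(W,Y)]=\nu F(\omega h).
\end{equation}
Their average $\bar\omega=F\omega=\P(R=0\mid W)/\P(R=1\mid W)=1/\pi_R$ is identified. The law of $O$ is determined by $(\nu,F,\bar\omega)$, and every $\omega\ge0$ with $F\omega=\bar\omega$ is \emph{compatible} with it.

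Fix a separable Hilbert space $\Hs$ and a measurable feature map $k(w,y)\in\Hs$ with $\|k(w,y)\|\le1$. Each $b\in\Hs$ defines a function $b(w,y)=\ip{b}{k(w,y)}$.

\begin{assumption}[Additive Odds]\label{a:add}
$\omega(w,y)=a(w)+b(w,y)$ for some measurable function $a$ and some $b\in\Hs$.
\end{assumption}

MAR is the case $b=0$. Additive odds arise from competing reasons for leaving. Suppose that response occurs at exponential rate $1$, departure for baseline reasons at rate $a$, and departure because of the outcome at rate $b$. If the first event decides, the odds of attrition are $a+b$.

For a finite survey scale, let $k$ be the indicator vector of $(d,y)$. Then $b$ is any function of treatment and outcome. For $\Ys=[0,1]$, let $k$ be the function $1_{[0,y]}$ in the $d$-th of two copies of $L_2[0,1]$. Then every $b(d,y)$ that is Lipschitz in $y$ is allowed, because $a$ absorbs $b(d,0)$. Other feature maps allow the outcome to interact with some of the covariates.

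A possibly randomized prediction set $\Cs(w)$ is described by its \emph{rule} $\phi(w,y)=\P(y\notin\Cs(w))$. Fix a probability measure $\mu$ on $\Ys$, such as normalized length or counting measure. Miscoverage and size in the attrition group are
\[
\mis(\phi)=\E[\phi(W,Y)\mid R=0],\qquad \Lambda(\phi)=\E\Big[\int\{1-\phi(W,y)\}\,\mu(dy)\Bigm| R=0\Big].
\]
The rule $\phi\equiv\gamma$ reports $\Ys$ or the empty set at random. It has nominal coverage under every mechanism and size $1-\gamma$. A coverage theorem therefore needs a companion result on size. Call a rule \emph{informative} if $\Lambda(\phi)<1-\gamma$.

\section{Conformal Inference with Nonignorable Attrition}

\subsection{Identification of Coverage}

The compatible mechanisms that satisfy Assumption \ref{a:add} are the nonnegative functions
\[
\omega_b=\bar\omega+b-Fb,\qquad b\in\Hs.
\]
Every $b$ with $\|b\|\le\inf\bar\omega/2$ qualifies, so the data say nothing about the direction of $b$. Define
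\[
\Psi(\phi)=\Big(\nu\{\bar\omega(F\phi-\gamma)\},\ \nu F\{(k-Fk)(\phi-F\phi)\}\Big)\in\mathbb R\times\Hs,
\]
which depends only on the observed law. Let $\app(b)=\inf_a\nu F|\omega-a-b|$, with the infimum over functions $a(w)$. This approximation error is zero for the $b$ of Assumption \ref{a:add}.

\begin{lemma}\label{lem:id}
Under Assumption \ref{a:pos}, every rule $\phi$ and every $b\in\Hs$ satisfy
\[
\big|\rho\{\mis(\phi)-\gamma\}-\ip{(1,b)}{\Psi(\phi)}\big|\le\app(b).
\]
If $\inf\bar\omega>0$, then $\mis(\phi)=\gamma$ under all compatible mechanisms $\omega_b$ if and only if $\Psi(\phi)=0$.
\end{lemma}

\begin{proof}See Appendix \ref{pf:lem}.\end{proof}

Call $\phi$ \emph{calibrated} if $\Psi(\phi)=0$, and let $\Lambda^*$ be the infimum of $\Lambda$ over calibrated rules. The first coordinate of $\Psi$ is the moment used under MAR. The second asks that, among responders, being missed by the set has zero average conditional covariance with the features that may drive attrition.

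\subsection{The Role of the Odds Scale}

Consider the wider family $\omega=G\{a(w)+b(y)\}$. The link $G$ is a $C^2$ map from an open interval onto $(0,\infty)$ with $G'>0$. In this subsection $W$ and $Y$ take finitely many values, and $\mu$, $\nu$, $F$ and $\bar\omega$ are positive at all of them. Put $f(y\mid w)=F_w(y)/\mu(y)$. For each small $b$, exactly one $a$ makes $\omega$ compatible. Call a rule \emph{locally calibrated} if its miscoverage equals $\gamma$ for all sufficiently small $b$.

\begin{theorem}\label{thm:link}
\begin{enumerate}
\item[(i)] If $G$ is affine, an informative locally calibrated rule exists whenever $\bar\omega/f$ is not the sum of a function of $w$ and a function of $y$. For constant $\bar\omega$, this holds whenever $F_w$ depends on $w$.
\item[(ii)] If $G$ is not affine, there is a constant value of $\bar\omega$ at which no law with binary $W$ and binary $Y$ admits such a rule.
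\item[(iii)] If $G$ is real analytic with domain $\mathbb R$, as for the logit and probit links, no law admits such a rule.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix \ref{pf:link}.\end{proof}

\section{Conformal Inference with a Doubly Robust Estimating Function}

\subsection{The Estimating Function}

A training fold supplies a score $V(w,y)\in[0,B]$, an estimate $\hat\omega(w)\in(0,M]$ of $\bar\omega$, and an estimate $\hat F_w$ of $F_w$. Any learners may be used. All statements are conditional on this fold, and $O_1,\dots,O_n$ is an independent calibration fold. For a rule $\phi$, define
\begin{equation}\label{eq:psi}
\psi(\phi;O)=\Big((1-R)(\hat F\phi-\gamma)+R\hat\omega\,(\phi-\hat F\phi),\ \ R\,(k-\hat Fk)(\phi-\hat F\phi)\Big),
\end{equation}
with all functions evaluated at $(W,Y)$. Its norm in $\mathbb R\times\Hs$ is at most $L=M+3$. Up to sign, the first coordinate is the influence function of \citet{yang2024} and \citet{song2026}. The second is a product of residuals, as in \citet{shah2020}.

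\begin{lemma}\label{lem:bias}
Under Assumption \ref{a:pos}, every rule $\phi$ and every $b\in\Hs$ satisfy
\[
\ip{(1,b)}{\E\psi(\phi;O)-\Psi(\phi)}=\nu\Big[\big\{\hat\omega-\bar\omega+(F-\hat F)b\big\}\,(F-\hat F)\phi\Big].
\]
\end{lemma}

\begin{proof}See Appendix \ref{pf:lem}.\end{proof}

\subsection{Estimation Algorithm}

A single threshold cannot solve infinitely many moment equations, so the threshold must vary with the candidate outcome. For $\theta=(\eta,g)\in\mathbb R\times\Hs$, let
\begin{equation}\label{eq:set}
\Cs_\theta(w)=\begin{cases}
\emptyset,&\eta<0,\\[2pt]
\Big\{y:\ V(w,y)<\eta+\dfrac{g(w,y)-\hat Fg(w)}{\hat\omega(w)}\Big\},&0\le\eta\le1/\gamma,\\[6pt]
\Ys,&\eta>1/\gamma.
\end{cases}
\end{equation}
This family may have infinite VC dimension, so the uniform convergence argument behind \eqref{eq:song} is unavailable. The algorithm instead passes once through the calibration fold and averages.

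\medskip
\noindent\textbf{Algorithm 1.} Choose a size tolerance $s>0$. Set $S_0=0\in\mathbb R\times\Hs$ and $Z_0=ns$. For $t=1,\dots,n$:
\begin{enumerate}
\item Set $\theta_t=Z_{t-1}S_{t-1}/\{2L^2(n+t)\}$ and $\phi_t(w,y)=1\{y\notin\Cs_{\theta_t}(w)\}$.
\item Set $\psi_t=\psi(\phi_t;O_t)$, $S_t=S_{t-1}+\psi_t$ and $Z_t=Z_{t-1}+\ip{\theta_t}{\psi_t}$.
\end{enumerate}
For a new dropout, draw $J$ uniformly from $\{1,\dots,n\}$ and report $\hat\Cs(w)=\Cs_{\theta_J}(w)$. The rule of this set is $\hat\phi=n^{-1}\sum_t\phi_t$.
\medskip

The update is the coin-betting scheme of \citet{orabona2016}, which \citet{podkopaev2024} and \citet{bharti2026} use for online conformal prediction with observed outcomes. Empty and full sets act as safeguards, as in \citet{gibbs2021}. The additional ingredient is the pairing of \eqref{eq:psi} with \eqref{eq:set}. It keeps each gain $\ip{\theta_t}{\psi_t}$ at or below
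\[
K=1/\gamma+MB,
\]
however poor the nuisance estimates are.

\subsection{Coverage in the Attrition Group}

Define the nuisance errors
\[
\epsilon_\omega=\|\hat\omega-\bar\omega\|_\nu,\qquad \epsilon_m=\|(\hat F-F)\hat\phi\|_\nu,\qquad \epsilon_k=\big\|\,\|(\hat F-F)k\|\,\big\|_\nu .
\]
The last two are at most the total variation error $\epsilon_F=\big\|\int|d\hat F_w-dF_w|\big\|_\nu$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{a:pos} hold, and fix $b\in\Hs$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the calibration fold,
\[
\Big|\P\big(Y\in\hat\Cs(W)\mid R=0,\,O_1,\dots,O_n\big)-(1-\gamma)\Big|\le\frac{\mathcal E}{\rho},
\]
where
\[
\mathcal E=4L(1+\|b\|)\sqrt{\frac{\log\{2(1+K/s)/\delta\}}{n}}+\big(\epsilon_\omega+\|b\|\,\epsilon_k\big)\epsilon_m+\app(b).
\]
Under Assumption \ref{a:add}, with its $b$, the last term is zero. Moreover, with probability at least $1-2\delta$, the dropouts inside the calibration fold satisfy
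\[
\Big|\frac1n\sum_{t:R_t=0}\big(1\{Y_t\notin\Cs_{\theta_t}(W_t)\}-\gamma\big)\Big|\le\mathcal E+\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\end{theorem}

\begin{proof}See Appendix \ref{pf:main}.\end{proof}

To recover \eqref{eq:song}, take $\Hs=\{0\}$, $\hat\omega=1/\hat\pi_R$ and $s=K$, and map the score increasingly into $(0,1)$. The sets are then $\{V<\eta\}$ with a randomized threshold, and $\hat F$ enters only through $\hat m$. We have $\epsilon_m\le\sup_\eta\|\hat m-m\|_2$. Under overlap, $\epsilon_\omega$ is at most a constant times $\|\hat\pi_R-\pi_R\|_2$. This gives \eqref{eq:song} and the matching upper bound on coverage.

For a larger $\Hs$, the algorithm uses neither $b$ nor a bound on it. If MAR happens to hold, the terms involving $b$ vanish. If only Assumption \ref{a:add} holds, nuisance rates of $n^{-1/4}$ still give root-$n$ coverage error. The dimension of $\Hs$ plays no role, and the score needs no density.

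\subsection{Size of the Sets and Optimality of the Rate}

The next result treats $\theta_t$ as a Lagrange multiplier for the constraint $\Psi=0$. \citet{kiyani2024} use a duality of this kind for covariate-conditional coverage. Here no optimal multiplier has to exist.

\begin{theorem}\label{thm:size}
Let Assumption \ref{a:pos} hold, and let $F_w$ and $\hat F_w$ have densities $f$ and $\hat f$ with respect to $\mu$.
\begin{enumerate}
\item[(i)] If $V=1/\hat f\le B$ and $|\hat f-f|\le\varepsilon\min(f,\hat f)$ everywhere, then Algorithm 1 satisfies
\[
\E\Lambda(\hat\phi)\le\Lambda^*+\frac s\rho+\frac2\gamma\Big(\varepsilon+\frac{\epsilon_\omega}{\rho}\Big).
\]
\item[(ii)] Suppose $\inf\bar\omega>0$. If rules $\tilde\phi_n$ computed from the observed data satisfy $\mis(\tilde\phi_n)\to\gamma$ in probability under every compatible $\omega_b$, then $\liminf_n\E\Lambda(\tilde\phi_n)\ge\Lambda^*$.
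\end{enumerate}
\end{theorem}

\begin{proof}See Appendix \ref{pf:size}.\end{proof}

The tolerance $s$ enters the coverage bound only through a logarithm. The choice $s=\delta$ keeps the sampling term of order $\sqrt{\log(K/\delta)/n}$ and costs $\delta/\rho$ in size.

The lower bound holds around any sufficiently regular fitted model. Fix $c_0\in(0,1)$ and an observed law $P_0$ with nonatomic $X$, $\bar\omega=\hat\omega$ and $F=\hat F$. Suppose that $c_0\le\hat\omega\le1/c_0$, that $\hat f\ge c_0$, and that some unit vector $b_0\in\Hs$ has $\Var_{\hat F_w}(b_0)\ge c_0$ for all $w$. For $e_\omega,e_F,\Gamma\in[0,1]$, let $\mathcal P$ consist of the laws that satisfy Assumptions \ref{a:pos} and \ref{a:add}, share $\nu$ and $e_D$ with $P_0$, and have
\[
\sup|\bar\omega-\hat\omega|\le e_\omega,\qquad \sup|f/\hat f-1|\le e_F,\qquad \|b\|\le\Gamma.
\]

\begin{theorem}\label{thm:lower}
There is $c_1>0$, depending only on $c_0$, such that the following holds for $0<\delta\le c_1$. Let $\tilde\phi$ be any rule computed from $n$ observations with $\E_{P_0}\Lambda(\tilde\phi)\le1-\gamma-c_0$. If $P(|\mis(\tilde\phi)-\gamma|>\Delta)\le\delta$ for every $P\in\mathcal P$, then
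\[
\Delta\ge c_1\Big[\min\Big\{e_F,\sqrt{\log(1/\delta)/n}\Big\}+e_\omega e_F+\Gamma e_F^2\Big].
\]
\end{theorem}

\begin{proof}See Appendix \ref{pf:lower}.\end{proof}

On $\mathcal P$ we have $\epsilon_\omega\le e_\omega$ and $\epsilon_F\le e_F$. Theorem \ref{thm:main} with $s=\delta$ therefore matches this bound up to constants whenever $e_F\ge\sqrt{\log(1/\delta)/n}$. By Theorem \ref{thm:size}, Algorithm 1 with $V=1/\hat f$ meets the size requirement when $\Lambda^*+s/\rho\le1-\gamma-c_0$. In this regime, leaving MAR adds exactly the term $\Gamma e_F^2$ to the rate. Treating the fitted nuisances as fixed inputs follows \citet{balakrishnan2023} and \citet{jinsyrgkanis2024}, and the random signs in the proof follow \citet{robins2009}.

\subsection{Prediction Intervals for the ITE with Attrition}

The set $\hat\Cs$ covers the outcome of a dropout under the assigned treatment. A second run of Algorithm 1, at level $\alpha\in(0,1/2]$, gives a set $\hat\Cs'$ for the other potential outcome. Following the differencing construction of \citet{lei2021}, let $\check\Cs_{\rm ITE}(x,d)$ be the convex hull of
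\[
\hat\Cs(x,1)-\hat\Cs'(x,0)\quad\text{if }d=1,\qquad \hat\Cs'(x,1)-\hat\Cs(x,0)\quad\text{if }d=0.
\]
Let $\mathcal E'$ be the bound of Theorem \ref{thm:main} for the second run. Let $p$ be the probability, given the data, that $Y(1)-Y(0)\notin\check\Cs_{\rm ITE}(X,D)$ for a new dropout.

\begin{corollary}\label{cor:ite}
Each of the following holds with probability at least $1-2\delta$, with no approximation term in $\mathcal E$ or $\mathcal E'$.
\begin{enumerate}
\item[(i)] Let Assumptions \ref{a:rand}--\ref{a:add} hold, and put $T(x,d)=c\,\P(D=1-d\mid x)/\P(D=d\mid x)$. In the second run, replace $1-R$, $\hat\omega$, $k$ and $M$ by $T$, $T(1+\hat\omega)$, $Tk$ and $M+1$. Then
\[
p\le\gamma+\alpha/\rho+(\mathcal E+\mathcal E'/c)/\rho.
\]
\item[(ii)] Let Assumptions \ref{a:rand} and \ref{a:pos} hold, together with $(Y(1),Y(0))\ind R\mid X,D$. In the second run, reverse the treatment label of every dropout, and let $\hat\omega$ estimate $\P(D=1-d,R=0\mid x)/\P(D=d,R=1\mid x)$. Then
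\[
p\le\gamma+\alpha+(\mathcal E+\mathcal E')/\rho.
\]
\end{enumerate}
\end{corollary}

\begin{proof}See Appendix \ref{pf:ite}.\end{proof}

Part (i) assumes nothing about how attrition relates to the counterfactual outcome, and the factor $1/\rho$ on $\alpha$ pays for this. Part (ii) attains the level $1-\alpha-\gamma$ that \citet{song2026} states under MAR.

\section{Two Examples}

\subsection{The Cost of Dropping MAR in a Gaussian Model}

This example is at the population level. Let $\xi=\E[Y\mid W,R=1]$. Suppose that among responders $\xi\sim N(0,r)$ with $0<r<1$, and that $Y-\xi\sim N(0,1-r)$ independently of $W$. Under MAR one would report an interval centered at $\xi$. If only units with $|Y|>y_0$ ever leave, its coverage among dropouts tends to zero as $y_0\to\infty$, because $Y-\xi$ given $Y$ is $N\{(1-r)Y,\,r(1-r)\}$.

Now consider the interval
\[
\beta\xi\pm q,\qquad \beta=\frac{1+r}{2r}.
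\]
Its coverage is the same under \emph{every} compatible mechanism $a(w)+b(y)$ with $b$ bounded. To see this, draw $Y'$ from $F_W$ independently of $Y$ given $W$. Among responders, $Y-\beta\xi$ and $Y'-\beta\xi$ have equal variances. Their covariances with $Y$ are $(1-r)/2$ and $-(1-r)/2$. Hence $(Y,|Y-\beta\xi|)$ and $(Y,|Y'-\beta\xi|)$ have the same law, and
\[
\nu F\{(b-Fb)\phi\}=\E\big[R\,b(Y)\{\phi(W,Y)-\phi(W,Y')\}\big]=0.
\]
The common variance is $(1-r)(1+3r)/(4r)$. When $\bar\omega$ is constant, the calibrated interval is therefore longer than the MAR interval by the factor $\sqrt{(1+3r)/(4r)}$. This is 12 percent at $r=0.5$, and 7 percent when a baseline measure has correlation $0.8$ with the outcome.

\subsection{Why the Counterfactual Step Must Target the Dropouts}

\citet[Section 6.4]{song2026} derives ITE coverage $1-\alpha-\gamma$ from a union bound conditional on $R=0$. The first-step intervals there are calibrated conditional on $R=1$. The following example shows that the difference matters.

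Let $D$ be an independent fair coin and let $X$ be binary. Let $\rho=1/2$, $\P(X=1\mid R=1)=\alpha/2$ and $\P(X=1\mid R=0)=1/2$. Put $Y(1)=-Y(0)=\zeta$, with $\zeta$ independent of $(D,R)$ given $X$. Let $\zeta$ be uniform on $[-1,1]$ if $X=0$, and uniform on $[-4,-3]\cup[3,4]$ if $X=1$. Unconfoundedness, MAR and overlap all hold.

Take the fitted conditional quantiles to be zero, which the assumptions of that paper permit, and use population values for everything else. The first threshold satisfies $\eta_1<1$, and the first-step ITE interval is $\zeta\pm\eta_1$. The second score is $|\zeta|$, so its threshold satisfies $\eta_2\le4$. The final interval $\pm(\eta_1+\eta_2)$ lies in $[-5,5]$. But the ITE is $2\zeta$, and $|2\zeta|\ge6$ when $X=1$. Coverage among dropouts is thus at most $1/2$, however small $\alpha$ and $\gamma$ are. The bound \eqref{eq:song} itself is not affected.

\section{Concluding Remarks}

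Doubly robust calibration for dropouts does not require their outcome distribution to be identified. With additive attrition odds, the two models fitted under MAR are enough for two-sided coverage at the optimal rate, with asymptotically smallest calibrated sets.

The results have limits. The sets are randomized and need not be intervals, and taking convex hulls preserves only the lower bound on coverage. They are informative only if the covariates predict the outcome. The size guarantee needs uniform consistency of the fitted density. It compares with calibrated procedures, and a procedure content with one-sided coverage may be shorter. The ITE intervals use a union bound and are not claimed to be shortest. I have not optimized the constants or studied the algorithm numerically.

Two questions remain open: whether the size guarantee holds under mean-square consistency alone, and how the additive structure extends to several waves of attrition.

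\appendix
\section{Technical Proofs}

\subsection{Proof of Lemmas \ref{lem:id} and \ref{lem:bias}}\label{pf:lem}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Let $h_0=\omega-\omega_b$, so that $Fh_0=0$. By \eqref{eq:odds},
\[
\rho\{\mis(\phi)-\gamma\}=\nu F\{\omega(\phi-\gamma)\}=\nu\{\bar\omega(F\phi-\gamma)\}+\nu F\{(b-Fb)\phi\}+\nu F\{h_0(\phi-\tfrac12)\}.
\]
The first two terms on the right sum to $\ip{(1,b)}{\Psi(\phi)}$. For any $a$ such that $h=\omega-a-b$ is integrable, we have $h_0=h-Fh$. The third term is therefore at most $\frac12\nu F|h_0|\le\nu F|h|$ in absolute value. This proves the inequality.

Under $\omega_b$ we have $\app(b)=0$, so $\mis(\phi)=\gamma$ exactly when $\ip{(1,b)}{\Psi(\phi)}=0$. If $\inf\bar\omega>0$, all $b$ in a ball around zero are compatible. An affine function of $b$ that vanishes on a ball is identically zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
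By \eqref{eq:odds}, the first coordinate of $\psi$ has mean
\[
\nu\{\bar\omega(\hat F\phi-\gamma)+\hat\omega(F-\hat F)\phi\}=\nu\{\bar\omega(F\phi-\gamma)\}+\nu\{(\hat\omega-\bar\omega)(F-\hat F)\phi\}.
\]
For the second coordinate,
\[
F\{(b-\hat Fb)(\phi-\hat F\phi)\}=F\{(b-Fb)(\phi-F\phi)\}+(F-\hat F)b\cdot(F-\hat F)\phi.
\]
Integrate this against $\nu$ and add the two identities.
\end{proof}

\subsection{Proof of Theorem \ref{thm:link}}\label{pf:link}

(i) Choose two values of $w$ and two of $y$ on which the checkerboard sum $\sum\pm\bar\omega/f$ is nonzero. Let $h(w,y)=\pm1/\{\nu(w)F_w(y)\}$ on these four cells, with the same signs, and $h=0$ elsewhere. Then $\nu F(\omega h)=0$ for every additive $\omega$. For small $|t|$, the rule $\gamma+th$ thus has miscoverage $\gamma$ and size $1-\gamma-t\rho^{-1}\sum\pm\bar\omega/f$. One sign of $t$ makes it informative.

If $\bar\omega$ is constant and $1/f=g(y)+j(w)$, then $\sum_y\mu(y)/\{g(y)+j(w)\}=1$ with positive denominators. The left side is strictly decreasing in $j(w)$. Hence $j$ is constant and $F_w$ does not depend on $w$.

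(ii) Choose $a_0$ with $G''(a_0)\ne0$, and let $\bar\omega=G(a_0)$. Let $y\in\{0,1\}$, $p_w=F_w(1)$ and $b(y)=ty$. Differentiating $\omega=G\{a_t(w)+ty\}$ at $t=0$ subject to $F\omega=\bar\omega$ gives
\begin{align*}
\dot\omega&=G'(a_0)(y-p_w),\\
\ddot\omega&=G''(a_0)\{(y-p_w)^2-p_w(1-p_w)\}=G''(a_0)(1-2p_w)(y-p_w).
\end{align*}
Let $\phi$ be locally calibrated. Put $d_w=\phi(w,1)-\phi(w,0)$ and $z_w=\nu(w)p_w(1-p_w)d_w$. The first two derivatives of the miscoverage vanish, so $\sum_wz_w=0$ and $\sum_wz_w(1-2p_w)=0$.

If the two values $p_w$ differ, then $d_w=0$ for both. If they agree, then $\sum_w\nu(w)d_w=0$. In either case $\sum_w\nu(w)\{\mu(1)-p_w\}d_w=0$. This says that $1-\Lambda(\phi)$ equals the miscoverage at $t=0$, which is $\gamma$.

(iii) Fix $y_0$ and let $b(y)=t\,1\{y=y_0\}$. For every real $t$, the equation $F\omega=\bar\omega$ has a unique solution $a_t(w)$. It is analytic in $t$ by the implicit function theorem. The miscoverage of a locally calibrated rule is then analytic in $t$, so it equals $\gamma$ for all $t$.

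As $t\to\infty$, the bound $G\{a_t(w)+t\}\le\bar\omega(w)/F_w(y_0)$ forces $a_t(w)\to-\infty$. The odds at every $y\ne y_0$ tend to zero, while the law of $W$ among dropouts stays fixed. Hence $\E[\phi(W,y_0)\mid R=0]=\gamma$. Averaging over $y_0\sim\mu$ gives $\Lambda(\phi)=1-\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The first step holds for every data sequence.

\begin{lemma}\label{lem:path}
In Algorithm 1, $0<Z_t\le n(s+K)$ for all $t$, and $\|S_n\|^2\le nL^2\{8\log(1+K/s)+2\}$.
\end{lemma}

\begin{proof}
Write $\theta_t=(\eta,g)$. If $\eta<0$, then $\phi_t\equiv1$ and $\ip{\theta_t}{\psi_t}=\eta(1-R_t)(1-\gamma)\le0$. If $\eta>1/\gamma$, then $\phi_t\equiv0$ and $\ip{\theta_t}{\psi_t}=-\eta(1-R_t)\gamma\le0$. Otherwise put $U=\eta\hat\omega+g-\hat Fg$ and $\kappa=\hat F\phi_t\in[0,1]$. Then $\phi_t=1\{U\le\hat\omega V\}$ and
\begin{equation}\label{eq:gain}
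\ip{\theta_t}{\psi_t}=\eta(1-R_t)(\kappa-\gamma)+R_t\,U(\phi_t-\kappa).
\end{equation}
Where $\phi_t=1$, we have $U(1-\kappa)\le MB$. Where $\phi_t=0$, we have $U>0$ and so $-U\kappa\le0$. Thus $\ip{\theta_t}{\psi_t}\le K$ in every round, and $Z_t\le n(s+K)$.

Next, $Z_t=Z_{t-1}(1+x_t)$ with $x_t=\ip{S_{t-1}}{\psi_t}/\{2L^2(n+t)\}$. Since $\|S_{t-1}\|\le(t-1)L$, we have $|x_t|\le1/2$, and so $Z_t>0$. Let $\Phi_t=\|S_t\|^2/\{4L^2(n+t)\}$. Then
\begin{align*}
\Phi_t-\Phi_{t-1}&=x_t+\frac{\|\psi_t\|^2}{4L^2(n+t)}-\frac{\|S_{t-1}\|^2}{4L^2(n+t)(n+t-1)}\\
&\le x_t-x_t^2+\frac1{4n}\le\log(1+x_t)+\frac1{4n}.
\end{align*}
The first inequality is Cauchy--Schwarz, and the second holds for $x_t\ge-1/2$. Summing over $t$ gives $\|S_n\|^2/(8nL^2)\le\log(Z_n/Z_0)+1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bar\psi(\phi)=\E\psi(\phi;O)$, which is affine in $\phi$. The rule $\phi_t$ depends only on earlier units. So $\psi_t$ has conditional mean $\bar\psi(\phi_t)$, and these means average to $\bar\psi(\hat\phi)$. The variables $\ip{(1,b)}{\psi_t}$ lie in $[-L',L']$, where $L'=L(1+\|b\|)$. By the Azuma--Hoeffding inequality and Lemma \ref{lem:path}, with probability at least $1-\delta$,
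\begin{align*}
|\ip{(1,b)}{\bar\psi(\hat\phi)}|&\le\frac{L'}{\sqrt n}\Big\{\sqrt{8\log(1+K/s)+2}+\sqrt{2\log(2/\delta)}\Big\}\\
&\le4L'\sqrt{\frac{\log\{2(1+K/s)/\delta\}}{n}}.
\end{align*}
By Lemma \ref{lem:bias} and Cauchy--Schwarz, replacing $\bar\psi$ by $\Psi$ changes the left side by at most $(\epsilon_\omega+\|b\|\epsilon_k)\epsilon_m$. Lemma \ref{lem:id} then gives $\rho|\mis(\hat\phi)-\gamma|\le\mathcal E$.

For the last claim, $(1-R_t)\{\phi_t(W_t,Y_t)-\gamma\}$ lies in $[-\gamma,1-\gamma]$. Given the earlier units, its mean is $\rho\{\mis(\phi_t)-\gamma\}$. These means average to $\rho\{\mis(\hat\phi)-\gamma\}$, so a second use of Azuma--Hoeffding finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}}\label{pf:size}

(i) We may assume $\varepsilon\le\gamma$, since otherwise the bound exceeds one. Let $\phi^*$ be calibrated, and put
\[
\phi^\dagger=(1-\varepsilon/\gamma)\phi^*+\varepsilon.
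\]
This is a mixture of $\phi^*$ and the constant rule $\gamma$. Hence $\Psi(\phi^\dagger)=0$ and $\Lambda(\phi^\dagger)\le\Lambda(\phi^*)+\varepsilon/\gamma$. Since $\gamma\le1/2$, also $\varepsilon\le\phi^\dagger\le1-\varepsilon$. Write $\E_t$ for expectation given the units before $t$. We claim that in every round
\begin{equation}\label{eq:round}
\rho\Lambda(\phi_t)+\E_t\ip{\theta_t}{\psi_t}\le\rho\Lambda(\phi^\dagger)+(1/\gamma+2)\,\nu|\hat\omega-\bar\omega|+2\varepsilon\rho.
\end{equation}
If $\eta<0$, the left side is $\eta\rho(1-\gamma)<0$. If $\eta>1/\gamma$, it is $\rho(1-\eta\gamma)<0$.

In the remaining case, use $U$ and $\kappa$ from \eqref{eq:gain}, and let $\kappa^\dagger=F\phi^\dagger$. Because $U-g$ depends only on $w$,
\[
0=\ip{\theta_t}{\Psi(\phi^\dagger)}=\nu\big[\eta\bar\omega(\kappa^\dagger-\gamma)+F\{U(\phi^\dagger-\kappa^\dagger)\}\big].
\]
Subtracting this from the mean of \eqref{eq:gain} gives
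\begin{equation}\label{eq:diff}
\E_t\ip{\theta_t}{\psi_t}=\nu\big[(\eta\bar\omega-FU)(\kappa-\kappa^\dagger)+F\{U(\phi_t-\phi^\dagger)\}\big].
\end{equation}
Put $A=U-\hat\omega V$. We have $\hat FU=\eta\hat\omega$. The assumption on $\hat f$ gives $|(\hat F-F)A|\le\varepsilon F|A|$ and $|(\hat F-F)V|\le\varepsilon$. Therefore
\[
|\eta\bar\omega-FU|\le|\hat\omega-\bar\omega|/\gamma+\varepsilon F|A|+\varepsilon\hat\omega.
\]
Since $\phi_t=1\{A\le0\}$ and $\phi^\dagger\in[\varepsilon,1-\varepsilon]$, we have $A(\phi_t-\phi^\dagger)\le-\varepsilon|A|$. Together with $|fV-1|\le\varepsilon$, this gives
\[
F\{U(\phi_t-\phi^\dagger)\}\le-\varepsilon F|A|+\bar\omega\int(\phi_t-\phi^\dagger)\,d\mu+|\hat\omega-\bar\omega|+\varepsilon\hat\omega.
\]
Insert both bounds in \eqref{eq:diff}, using $|\kappa-\kappa^\dagger|\le1$. The terms $\varepsilon F|A|$ cancel, so no bound on the multiplier $g$ is needed. Finally, $2\varepsilon\hat\omega\le2\varepsilon\bar\omega+|\hat\omega-\bar\omega|$, $\nu(\bar\omega)=\rho$, and
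\[
\nu\Big\{\bar\omega\int(\phi_t-\phi^\dagger)\,d\mu\Big\}=\rho\{\Lambda(\phi^\dagger)-\Lambda(\phi_t)\}.
\]
This proves \eqref{eq:round}.

By Lemma \ref{lem:path}, $\sum_t\ip{\theta_t}{\psi_t}=Z_n-ns\ge-ns$. Average \eqref{eq:round} over $t$, take expectations, and use $\nu|\hat\omega-\bar\omega|\le\epsilon_\omega$ to get
\[
\E\Lambda(\hat\phi)\le\Lambda(\phi^*)+s/\rho+(1/\gamma+2)(\varepsilon+\epsilon_\omega/\rho).
\]
Since $2\le1/\gamma$, taking the infimum over $\phi^*$ proves (i).

(ii) The averaged rule $\bar\phi_n=\E\tilde\phi_n$ is the same under all compatible mechanisms. Under each $\omega_b$ among them, $\mis(\bar\phi_n)\to\gamma$. Pass to a subsequence along which $\Lambda(\bar\phi_n)$ tends to its lower limit and $\bar\phi_n$ converges weakly in $L_2(\nu\otimes\mu)$ to a rule $\phi$. The rules are uniformly bounded, so their integrals against any $L_1$ function converge. Both $\mis$ and $1-\Lambda$ are such integrals. By Lemma \ref{lem:id}, $\phi$ is calibrated, and the lower limit equals $\Lambda(\phi)\ge\Lambda^*$. \qed

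\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Throughout, $\Lambda$ is computed under $P_0$, and $\mis_\beta$ denotes miscoverage under $P_0$ with the mechanism $\omega_{\beta b_0}$. Define
\[
v=\hat\omega\,(1/\hat f-1),\qquad u_2=\frac{b_0-\hat Fb_0}{\Var_{\hat F}(b_0)},\qquad u_1=v-\tfrac12\hat F(vb_0)\,u_2.
\]
All three have $\hat F$-mean zero, with $|v|\le c_0^{-2}$ and $|u_1\pm u_2|\le4c_0^{-3}$. Put $\iota=c_0^3/8$ and
\[
j(\phi)=\rho^{-1}\nu\hat F(v\phi)=1-\Lambda(\phi)-\mis_0(\phi).
\]
We build alternatives whose miscoverages differ by multiples of $j$.

\medskip\noindent\textbf{The sampling term.}
Let $h=\iota\min\{e_F,\sqrt{\log(1/\delta)/n}\}$. Let $P_h\in\mathcal P$ be the MAR law with $\bar\omega=\hat\omega$ and $f=(1+hv)\hat f$. Its miscoverage is $\mis_0+hj$. For one observation, $\chi^2(P_0\|P_h)\le2h^2c_0^{-4}\le\log(1/\delta)/(2n)$. By Cauchy--Schwarz, any event $E$ determined by $n$ observations satisfies $P_0(E)^2\le P_h(E)(1+\chi^2)^n\le P_h(E)\,\delta^{-1/2}$. Hence
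\begin{equation}\label{eq:lb1}
P_0\big(|\mis_0(\tilde\phi)+hj(\tilde\phi)-\gamma|>\Delta\big)\le\delta^{1/4}.
\end{equation}

\medskip\noindent\textbf{Perturbations with random signs.}
Split the covariate space into $N$ pairs of cells, each cell having $P_0$-probability $1/(2N)$. Draw independent fair signs $\sigma_1,\dots,\sigma_N$. Let $\sigma(x)$ equal $\sigma_i$ and $-\sigma_i$ on the two cells of pair $i$. Take $0\le\lambda\le\iota e_\omega$, $0\le\beta\le\iota\Gamma$, and a function $u$ with $\hat Fu=0$ and $|u|\le e_F/2$. Define $P_\sigma$ by keeping $\nu$ and setting
\[
\bar\omega=\hat\omega+\lambda\sigma(1+\hat\omega),\qquad f=(1+\sigma u)\hat f,\qquad\omega=\bar\omega+\beta(b_0-Fb_0).
\]
Then $|\bar\omega-\hat\omega|\le e_\omega$ and $\omega\ge c_0/2$. The law of $W$ has density $1+\lambda\sigma(x)$ relative to $P_0$, so it is a probability law with the same $e_D$. Thus $P_\sigma\in\mathcal P$.

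Miscoverage under $P_\sigma$ equals $\rho^{-1}\nu[\bar\omega F\phi+\beta\{F(b_0\phi)-Fb_0\,F\phi\}]$. Expanding and using $\sigma^2=1$, this is
\[
\mis_\beta(\phi)+Q(\phi)+\sum_{i=1}^N\sigma_ir_i(\phi),\qquad Q(\phi)=\rho^{-1}\nu\big[\{\lambda(1+\hat\omega)-\beta\hat F(ub_0)\}\hat F(u\phi)\big].
\]
The coefficients $r_i(\phi)$ do not depend on the signs and are $O(1/N)$ uniformly in $\phi$. We claim that
\begin{equation}\label{eq:lb2}
P_0\big(|\mis_\beta(\tilde\phi)+Q(\tilde\phi)-\gamma|>\Delta\big)\le\delta.
\end{equation}
For an observation in pair $i$, the likelihood ratio of $P_\sigma$ to $P_0$ is $1+\sigma_i\ell(O)$, where $|\ell|\le1/2$ and $\ell$ does not depend on the signs. The likelihood ratio of the sample is thus at most $2^n$. Its average over the signs is $1$ whenever the observations fall in distinct pairs, which has $P_0$-probability at least $1-n^2/N$. When the data come from $P_0$ independently of the signs, $\sum_i\sigma_ir_i(\tilde\phi)$ has mean square $O(1/N)$. Averaging the assumed guarantee over the signs and using Chebyshev's inequality, for any $x>0$,
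\[
\delta\ge P_0\big(|\mis_\beta(\tilde\phi)+Q(\tilde\phi)-\gamma|>\Delta+x\big)-\frac{n^2}{N}-2^n\,O\Big(\frac1{Nx^2}\Big).
\]
Let $N\to\infty$ and then $x\to0$ to obtain \eqref{eq:lb2}.

\medskip\noindent\textbf{The two second-order terms.}
The choice $\lambda=\iota e_\omega$, $\beta=0$, $u=\iota e_Fv/(1+\hat\omega)$ gives $Q=\iota^2e_\omega e_F\,j$. Next take $\lambda=0$, $\beta=\iota\Gamma$ and $u=\iota e_F(u_1\pm u_2)$, and call the resulting terms $Q_\pm$. Since $\hat F(u_2b_0)=1$ and $\hat F(u_1b_0)=\frac12\hat F(vb_0)$,
\[
Q_--Q_+=\frac{2\iota^3\Gamma e_F^2}{\rho}\,\nu\big\{\hat F(u_1b_0)\hat F(u_2\phi)+\hat F(u_2b_0)\hat F(u_1\phi)\big\}=2\iota^3\Gamma e_F^2\,j.
\]
Combine the guarantee for $\mis_0$, the bound \eqref{eq:lb1}, and these three instances of \eqref{eq:lb2}. With $P_0$-probability at least $1-5\delta^{1/4}$,
\[
|\mis_0(\tilde\phi)-\gamma|\le\Delta\qquad\text{and}\qquad\big(h+\iota^2e_\omega e_F+2\iota^3\Gamma e_F^2\big)\,|j(\tilde\phi)|\le6\Delta.
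\]
The variable $1-\gamma-\Lambda(\tilde\phi)$ is at most $1$ and has mean at least $c_0$. It is therefore at least $c_0/2$ with probability at least $c_0/2$. If $5\delta^{1/4}<c_0/2$, the two events intersect, and on the intersection $j(\tilde\phi)\ge c_0/2-\Delta$. So either $\Delta\ge c_0/4$ or
\[
\Delta\ge\frac{c_0}{24}\big(h+\iota^2e_\omega e_F+2\iota^3\Gamma e_F^2\big).
\]
The bracket in the theorem is at most $3$, so both cases give the claim. \qed

\subsection{Proof of Corollary \ref{cor:ite}}\label{pf:ite}

If the ITE is missed, then $Y\notin\hat\Cs(X,D)$ or $Y(1-D)\notin\hat\Cs'(X,1-D)$. By Theorem \ref{thm:main}, outside an event of probability $\delta$, the first has probability at most $\gamma+\mathcal E/\rho$ among dropouts. It remains to bound the second.

(i) The proof of the first bound in Theorem \ref{thm:main}, including its lemmas, uses $1-R$ only through $0\le1-R\le1$ and \eqref{eq:odds}. Here $0<T\le1$, $\E T=c$, and
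\[
\E[Th(W,Y)]=\nu F\{T(1+\omega)h\},\qquad T(1+\omega)=T(1+a)+\ip{b}{Tk}.
\]
The same proof therefore gives $\E[T\hat\phi'(W,Y)]/c\le\alpha+\mathcal E'/c$ with probability at least $1-\delta$, where $\hat\phi'$ is the rule of $\hat\Cs'$. By Assumption \ref{a:rand},
\[
\frac{\E[T\hat\phi'(W,Y)]}{c}=\sum_{d}\E\big[\P(D=1-d\mid X)\,\hat\phi'(X,d,Y(d))\big]=\P\big(Y(1-D)\notin\hat\Cs'(X,1-D)\big).
\]
Conditioning on $R=0$ multiplies this probability by at most $1/\rho$.

(ii) Let $\tilde D=RD+(1-R)(1-D)$ and $\tilde Y=Y(\tilde D)$. The triple $((X,\tilde D),R,R\tilde Y)$ is observed. The assumptions imply $(Y(1),Y(0))\ind(D,R)\mid X$. Given $(X,\tilde D)=(x,d)$, the outcome $\tilde Y$ thus has the law of $Y(d)$ given $X=x$ for both values of $R$. The relabeled data are therefore MAR, with the odds stated in the corollary. For dropouts $\tilde Y=Y(1-D)$, so Theorem \ref{thm:main} with $b=0$ bounds the second probability by $\alpha+\mathcal E'/\rho$. \qed

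\end{document}
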